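# Optimal Iterate Averaging for Overparameterized Meta-learning Trained with SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Liang and Huang found a phase transition for MAML trained with constant-stepsize SGD and uniform iterate averaging. If the data spectrum is $i^{-1}\log^{-p}(i+1)$ and the task spectrum is $\log^r(i+1)$, the excess risk vanishes exactly when $r<2p-1$. We determine how far this can be improved by averaging the same iterates differently. For an arbitrary spectrum, we give matching upper and lower bounds on the best risk over all deterministic weights, including negative ones. Uniform averaging pays for the effective dimension at the last iteration, whereas optimal averaging pays for its *harmonic mean* along the trajectory. The transition therefore moves to $r=2p$ and no further. Below this threshold, the optimal risk is smaller than that of uniform averaging by the factor $(1+o(1))\frac{4\log 2}{\pi^2(p+1)}\log T$. Above it, no weights asymptotically improve on the initialization. We also determine what this gain costs when the same weights are used on a polynomially decaying spectrum.

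## 1 Introduction

Model-Agnostic Meta-Learning (MAML) [2] learns an initialization from which new tasks can be fitted with a few gradient steps. Huang, Liang and Huang [1] analyzed one-step MAML for mixed linear regression, in a dimension $d$ much larger than the number $T$ of training tasks. Their algorithm runs SGD with a constant stepsize and returns the uniform average of the iterates. For a log-decay data spectrum, their bounds show that the risk stops vanishing once the task diversity exponent $r$ reaches $2p-1$.

That lower bound concerns one way of combining the iterates. It is natural to expect this choice to affect only constants in the variance, since uniform averaging is asymptotically efficient in fixed dimension [6]. Tail averaging and exponential moving averages do not contradict this expectation in high dimension [3, 7]. We therefore ask:

> *How small can the excess risk be for **any** weighted average of the iterates, and how much task diversity can such an average tolerate?*

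### 1.1 Our Contributions

- **A harmonic-mean law.** Let $D(t)$ be the effective dimension at iteration $t$, and let $V$ be the total label and task noise. Uniform averaging has risk of order $VD(T)/T$. For every spectrum, the optimal risk has order $V/\sum_{t\le T}D(t)^{-1}$, capped by the initial risk. Weights proportional to $1/D(t)$ attain it. The lower bound covers signed weights chosen with full knowledge of the problem.

- **The exact phase transition.** For the log-decay spectrum, the optimal threshold is $r=2p$. For $2p-1<r<2p$, the risk of the uniform average diverges, while another running average of the same iterates is consistent. We find the improvement factor with its sharp constant. For ordinary linear regression, this improves the constant-stepsize rate $\log^{-p}T$ of [3] to $\log^{-p-1}T$.

- **The price of the improvement.** Weights that lose a factor $K$ on a polynomial spectrum can gain a factor of order $\log K$ on the log-decay spectrum, and no more. Hence $2p-1$ is the best threshold compatible with the fast-decay rates of [1].

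**Notations.** Logarithms are natural, $x^+=\max\{x,0\}$, and $\|u\|_A^2=u^\top Au$. The constants in $C$, $O(\cdot)$, $\lesssim$ and $\asymp$ do not depend on $T$, $d$ or the weights. We write $a\sim b$ if $a/b\to1$.

## 2 Related Work

**Statistical theory for meta-learning.** We take the model and its reduction to least squares from [1]. Interpolating MAML solutions are studied in [4], and distribution-dependent lower bounds for fixed designs appear in [5]. These works do not optimize the averaging of an SGD trajectory.

**Specific averaging schemes.** Zou et al. [3] proved dimension-free bounds for uniform and tail averaging, later simplified or sharpened in [8, 9]. Li and Gu [7] treat exponential moving averages and give a risk decomposition for a broad class of weights. Our Lemma 1 is a standard decomposition of this kind. Averaging with decaying stepsizes is studied in [10]. Neu and Rosasco [11] introduced geometrically decreasing weights as a form of ridge regularization. Their weights have a single time scale, while our gain comes from using many.

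**Optimizing the weights.** The closest formulation is that of Wei, Zhu and Wu [12]. They minimize the mean squared error over weights summing to one, and solve the problem for a scalar linear model. The recent paper [13] studies minimax averaging and batching over a model class, with convex and possibly adaptive weights. Lower bounds for nonnegative averages of shuffled SGD appear in [14]. Our bounds hold for each spectrum separately. To our knowledge, the harmonic-mean law and its consequences are new.

**Techniques.** Our upper bound uses a discounted form of the Hardy–Copson inequality [17]. The sharp constant uses Fourier methods in the spirit of best linear unbiased estimation for stationary sequences [15]. Weights of order $1/t$ are familiar from the almost sure central limit theorem [16], which also exploits weak dependence between time scales.

## 3 Preliminary

### 3.1 Meta Learning Formulation

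A task is a random vector $\theta\in\mathbb R^d$ with mean $\theta^*$ and centered covariance $\Sigma_\theta$. Its samples satisfy $y=x^\top\theta+z$, where $x$, $\theta$ and $z\sim\mathcal N(0,\sigma^2)$ are independent. The feature $x$ has mean zero and covariance $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$.

Each training task supplies $n_1$ samples for one inner gradient step with rate $\beta^{\rm tr}$, and $n_2$ samples for the outer squared loss. A test task is adapted using $m$ samples and rate $\beta^{\rm te}$. SGD with stepsize $\alpha$ uses one fresh task per iteration and produces $\omega_0,\dots,\omega_T$, where $\omega_0$ is deterministic.

**Definition 1 (Averaging Rule).** An averaging rule is a deterministic vector $w\in\mathbb R^{T+1}$ with $\sum_{t=0}^Tw_t=1$. Its output is $\sum_tw_t\omega_t$, and $R(w)$ is the meta excess risk of this output. We write

- $R_T^\star=\inf_wR(w)$;
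- $R_T^{\rm unif}$ for the risk of the rule $w_0=\dots=w_{T-1}=1/T$ used in [1];
- $R_0$ for the risk of $\omega_0$.

The weights may depend on every problem parameter, including $\theta^*$, but not on the sampled data. If $\omega_0=0$, the definition includes all deterministic linear combinations of the iterates.

### 3.2 The Meta Least Square Problem

Stack the inner samples of a task above the outer ones, giving a design $X$ and a noise vector $z$. Put

$$
J=\frac1{\sqrt{n_2}}\Big[-\frac{\beta^{\rm tr}}{n_1}X^{\rm out}X^{{\rm in}\top},\ I_{n_2}\Big],\qquad B=JX,\qquad \xi=J\big(X(\theta-\theta^*)+z\big).
$$

Then $\mathbb E[\xi\mid B]=0$. For an $n$-sample design $X_n$, let

$$
H_{n,\beta}=\mathbb E\big[(I-\tfrac\beta nX_n^\top X_n)\,\Sigma\,(I-\tfrac\beta nX_n^\top X_n)\big].
$$

Write $H=H_{n_1,\beta^{\rm tr}}=\mathbb E[B^\top B]$ and $H'=H_{m,\beta^{\rm te}}$. The reduction in [1, Section 3.3] states that the errors $\rho_t=\omega_t-\theta^*$ satisfy

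$$
\rho_t=(I-\alpha B_t^\top B_t)\rho_{t-1}+\alpha B_t^\top\xi_t,\qquad R(w)=\frac12\mathbb E\Big\|\sum_tw_t\rho_t\Big\|_{H'}^2. \tag{1}
$$

We denote the coordinates of $\rho_0$ by $e_i$. The following assumptions are of the type used in [1].

**Assumption 1 (Commutativity).** $H=\operatorname{diag}(h_i)$ and $H'=\operatorname{diag}(h_i')$, with positive entries.

**Assumption 2 (Moments and stepsize).** There are $c>0$ and $0<g\le f$ such that, for every PSD matrix $A$ and every $i$,

$$
\mathbb E[B^\top BAB^\top B]\preceq c\operatorname{tr}(\Sigma A)H,\qquad gh_i\le\mathbb E(B^\top\xi)_i^2\le fh_i.
$$

The stepsize satisfies $0<\alpha c\operatorname{tr}\Sigma<1$. We set

$$
\bar f=\frac{f+c\|\rho_0\|_\Sigma^2}{1-\alpha c\operatorname{tr}\Sigma}.
$$

### 3.3 Task and Data Distributions

Theorems 1 and 2 need only these two assumptions. Our asymptotic statements use the following setting.

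**Definition 2 (Gaussian Family).** Fix $n_1,n_2,m\ge1$, $\sigma>0$, $l>1$ and any real $\beta^{\rm tr},\beta^{\rm te}$. Fix a positive summable sequence $(\lambda_i)$, a nonnegative sequence $(\nu_i)$ and a nonzero square-summable sequence $(e_i)$. At horizon $T$, use the first $d=\lceil T^l\rceil$ entries of each. The features are Gaussian, and the task law is arbitrary subject to $\operatorname{Var}(\theta_i)=\nu_i$. The stepsize is fixed and satisfies $\alpha c\sum_{i\ge1}\lambda_i<1$, where $c$ is any constant for which the fourth moment bound holds for all $d$. The total noise is

$$
V=\sigma^2+\sum_{i\le d}\lambda_i\nu_i .
$$

Appendix F shows that such a $c$ exists and that both assumptions hold, with

$$
h_i\asymp h_i'\asymp\lambda_i,\qquad g\asymp f\asymp\bar f\asymp V. \tag{2}
$$

## 4 Main Results

We first bound the optimal risk for a general spectrum. We then study the log-decay spectrum, and finally rules that must serve two spectra at once.

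### 4.1 Performance Bounds

**Definition 3 (Effective Dimension).** For integers $t\ge1$ and $1\le\tau\le T$, let

$$
D_i(t)=\frac{h_i'}{h_i}\Big(\frac{\alpha h_it}{1+\alpha h_it}\Big)^2,\qquad D(t)=\sum_iD_i(t),\qquad S(\tau,T)=\sum_{t=\tau}^T\frac1{D(t)}.
$$

Up to a factor of four, $D_i(t)/t$ is the effective meta weight $\Xi_i$ of [1] at horizon $t$.

**Theorem 1 (Upper Bound).** *Under Assumptions 1 and 2, let $w_t=1/(D(t)S(\tau,T))$ for $\tau\le t\le T$, and $w_t=0$ otherwise. Then*

$$
R(w)\le\frac1{S(\tau,T)}\bigg[2\bar f+\frac1{2\alpha D(\tau)}\sum_i\frac{h_i'}{h_i}(1-\alpha h_i)^{2\tau}e_i^2\bigg].
$$

**Theorem 2 (Lower Bound).** *Under Assumptions 1 and 2, let $1\le\tau\le T/2$ be an integer, and let $R_0^{(\tau)}=\frac12\sum_{i:\alpha h_i\le1/\tau}h_i'e_i^2$. Every averaging rule satisfies*

$$
R(w)\ge\bigg(\frac1{R_0^{(\tau)}}+\frac{490\,S(\tau,T)}g\bigg)^{-1},
$$

*with the convention $1/0=\infty$. For $\tau=1$ we have $R_0^{(1)}=R_0$.*

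The two bounds match in the following sense.

**Corollary 1 (Harmonic-Mean Law).** *In every Gaussian family, as $T\to\infty$,*

$$
R_T^{\rm unif}\asymp\frac{V\,D(T)}T,\qquad R_T^\star\asymp\min\Big\{R_0,\ \frac{V\,\overline D(T)}T\Big\},
$$

*where $\overline D(T)=T/S(1,T)$ is the harmonic mean of $D(1),\dots,D(T)$.*

Since $D(t)\asymp\sum_{i\le d}\min\{1,t\lambda_i\}^2$, the three spectra of [1] give the following orders. Here $p,q>1$ and $t\le T$.

| $\lambda_i$ | $D(t)$ | uniform: $D(T)/T$ | optimal: $\overline D(T)/T$ |
|---|---|---|---|
| $\exp(-i)$ | $\log(t+1)$ | $T^{-1}\log T$ | $T^{-1}\log T$ |
| $i^{-q}$ | $t^{1/q}$ | $T^{-1+1/q}$ | $T^{-1+1/q}$ |
| $i^{-1}\log^{-p}(i+1)$ | $t\log^{-p}(t+1)$ | $\log^{-p}T$ | $\log^{-p-1}T$ |

**Remark 1 (Source of the gain).** The intuition is as follows. An average of iterates near time $t$ carries noise mainly in directions with $\alpha h_i\approx1/t$. Averages at very different times are therefore nearly uncorrelated. For log decay, about $\log T$ dyadic time scales have comparable variance. Uniform weights put almost all their mass on the last few.

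**Remark 2 (Early stopping).** We always have $S(1,T)\le(1+\log T)\max_{t\le T}t/D(t)$. Thus the optimal rate improves on the best early-stopped uniform average by at most a logarithmic factor. The log-decay spectrum attains this largest gain.

### 4.2 The Effects of Task Diversity

For log decay we can identify the constant. Define the *logarithmic rule* by

$$
w_0^{\log}=0,\qquad w_t^{\log}=\frac{\log^pt}{Zt}\quad(1\le t\le T),\qquad Z=\sum_{t=1}^T\frac{\log^pt}t .
$$

It is a running average, so it needs one extra vector of memory and no knowledge of $T$.

**Theorem 3 (Log-Decay Data Spectrum).** *Consider a Gaussian family with $\lambda_i=i^{-1}\log^{-p}(i+1)$, $p>1$, and $\lambda_i\nu_i\to0$. Let*

$$
U_T=\frac{\pi^2(p+1)}{4\log2}\cdot\frac{R_T^{\rm unif}}{\log T}.
$$

*Then $U_T\asymp V\log^{-p-1}T$, and*

$$
R(w^{\log})\sim U_T,\qquad R_T^\star\sim\Big(\frac1{R_0}+\frac1{U_T}\Big)^{-1}.
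$$

The constant does not depend on the stepsize, the adaptation rates, the sample sizes or the task law. The choice $\nu_i=0$, $\beta^{\rm tr}=\beta^{\rm te}=0$, $n_2=1$ gives ordinary least-squares SGD.

**Corollary 2 (Phase Transition).** *In Theorem 3, let $\nu_i=\log^r(i+1)$ with $r>0$.*

1. *If $r<2p$, then $R(w^{\log})\sim R_T^\star\to0$. For $p-1<r<2p$, the rate is $\log^{r-2p}T$.*
2. *If $r=2p$, then $R_T^\star/R_0$ is eventually bounded away from both $0$ and $1$.*
3. *If $r>2p$, then $R_T^\star/R_0\to1$.*

For comparison, $R_T^{\rm unif}\asymp\log^{r-2p+1}T$ when $r>p-1$, in agreement with [1, Proposition 2].

### 4.3 On the Role of Knowing the Spectrum

Uniform averaging is order-optimal for polynomial decay. We now ask whether one rule can keep this rate and also improve the log-decay threshold.

Take two Gaussian families with $\nu_i=\log^r(i+1)$. The first has the spectrum of Theorem 3, risk $R_{\log}$ and total noise $V$. The second has $\lambda_i=i^{-q}$ with $q>1$, and risk $R_{\rm poly}$. Put $\gamma=1-1/q$, so that the optimal value of $R_{\rm poly}$ has order $T^{-\gamma}$.

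**Theorem 4 (Tradeoff).** *For large $T$, uniformly over $2\le K\le T^{\gamma/2}$:*

1. *Every rule with $R_{\rm poly}(w)\le KT^{-\gamma}$ has $R_{\log}(w)\gtrsim V/(\log^pT\,\log K)$.*
2. *Some nonnegative rule has $R_{\rm poly}(w)\lesssim KT^{-\gamma}$ and $R_{\log}(w)\lesssim V/(\log^pT\,\log K)$.*

Hence consistency at $r=2p-1+\delta$, for $0\le\delta<1$, is possible precisely when the allowed loss $K$ satisfies $\log K/\log^\delta T\to\infty$. In particular, a rule that retains the $\widetilde O(T^{-\gamma})$ guarantee of [1, Proposition 3] has diverging risk for every $r>2p-1$.

## 5 Conclusions

The best average of a constant-stepsize MAML trajectory is governed by the harmonic mean of the effective dimension. Reweighting moves the task diversity threshold from $2p-1$ to exactly $2p$. Any positive shift costs more than a polylogarithmic factor on polynomial spectra.

These are limits on deterministic averaging of a given trajectory, not information-theoretic limits. We do not treat weights chosen from the data. The constant stepsize also matters, as it does in [1]: with $\alpha=T^{-1/2}$, uniform averaging is consistent for every fixed $r$. Theorems 1 and 2 themselves hold for every admissible stepsize.

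# Appendix

## A Bias-Variance Decomposition

Let $A$ be the $i$-th coordinate projection in Assumption 2. This gives $h_i^2\le\mathbb E(B^\top B)_{ii}^2\le c\lambda_ih_i$, so $\alpha h_i<1$. Define

$$
a_i=1-\alpha h_i\in(0,1),\qquad\kappa_i=\alpha^2h_ih_i',\qquad b_{i,s}=\sum_{t=s}^Tw_ta_i^{t-s},\qquad\mathcal E(w)=\sum_i\kappa_i\sum_{s=1}^Tb_{i,s}^2 .
$$

With $b_{i,T+1}=0$, we have

$$
w_s=b_{i,s}-a_ib_{i,s+1},\qquad D_i(s)=\frac{\kappa_i}{(\alpha h_i+1/s)^2}. \tag{3}
$$

Each $D_i(s)$ is nondecreasing in $s$, and $D_i(s)/s^2$ is nonincreasing. The same is true of $D$.

**Lemma 1.** *There are numbers $N_{i,s}\in[g,\bar f]$, independent of $w$, such that $R(w)=\mathrm{Bias}(w)+\mathrm{Var}(w)$, where*

$$
\mathrm{Bias}(w)=\frac12\sum_ih_i'e_i^2b_{i,0}^2,\qquad\mathrm{Var}(w)=\frac12\sum_i\sum_{s=1}^T\kappa_iN_{i,s}b_{i,s}^2 .
$$

*Moreover, $\mathbb E\rho_{t,i}^2\le e_i^2+\alpha\bar f$ for all $t$ and $i$.*

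*Proof.* Write (1) as $\rho_s=(I-\alpha H)\rho_{s-1}+\alpha\eta_s$, with martingale differences

$$
\eta_s=(H-B_s^\top B_s)\rho_{s-1}+B_s^\top\xi_s .
$$

Set $N_{i,s}=\mathbb E\eta_{s,i}^2/h_i$. The two terms of $\eta_s$ are uncorrelated because $\mathbb E[\xi\mid B]=0$. Assumption 2 therefore gives

$$
g\le N_{i,s}\le f+c\,\mathbb E\|\rho_{s-1}\|_\Sigma^2 .
$$

Suppose that $N_{i,s}\le\bar f$ for all $i$ and all $s\le t$. Then

$$
\mathbb E\rho_{t,i}^2=a_i^{2t}e_i^2+\alpha^2h_i\sum_{s=1}^ta_i^{2(t-s)}N_{i,s}\le e_i^2+\alpha\bar f .
$$

Hence $N_{i,t+1}\le f+c\|\rho_0\|_\Sigma^2+\alpha c\bar f\operatorname{tr}\Sigma=\bar f$, which completes the induction. Finally,

$$
\sum_tw_t\rho_{t,i}=b_{i,0}e_i+\alpha\sum_{s=1}^Tb_{i,s}\eta_{s,i},
$$

and the terms on the right are orthogonal. ∎

## B Analysis for Upper Bound (Theorem 1)

**Lemma 2 (Discounted Hardy inequality).** *For every $w$, $\ \mathcal E(w)\le4\sum_{t=1}^TD(t)w_t^2$.*

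*Proof.* Fix $i$ and drop it from the notation. Put $x=\alpha h$, $y_s=1/(1+xs)$ and $u_s=sy_s$. By (3) and $2b_sb_{s+1}\le b_s^2+b_{s+1}^2$,

$$
2b_sw_s\ge(1+x)b_s^2-(1-x)b_{s+1}^2 .
$$

Multiply by $u_s$ and sum. Since $u_0=0$ and $b_{T+1}=0$,

$$
2\sum_{s=1}^Tu_sb_sw_s\ge\sum_{s=1}^Tb_s^2\big[u_s-u_{s-1}+x(u_s+u_{s-1})\big].
$$

We have $u_s-u_{s-1}=y_sy_{s-1}$ and $xu_s=1-y_s$. So the bracket equals $1+(1-y_s)(1-y_{s-1})\ge1$. Cauchy–Schwarz now gives $\sum_{s\ge1}b_s^2\le4\sum_{s\ge1}u_s^2w_s^2$. Multiply by $\kappa_i$, use $\kappa_iu_s^2=D_i(s)$, and sum over $i$. ∎

*Proof of Theorem 1.* Write $S=S(\tau,T)$. Lemma 2 gives $\mathcal E(w)\le4/S$, so $\mathrm{Var}(w)\le2\bar f/S$. By Jensen's inequality and the monotonicity of $D$,

$$
b_{i,0}^2\le\sum_tw_ta_i^{2t}\le\frac{a_i^{2\tau}}{S\,D(\tau)\,\alpha h_i}.
$$

Substitute this into the bias in Lemma 1. ∎

## C Analysis for Lower Bound (Theorem 2)

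The idea is to test the weights against a function of time. At each time, we divide the test function among the coordinates in proportion to their effective meta weights.

**Lemma 3.** *For every $w$ and every real sequence $F$ with $F(0)=0$,*

$$
\Big(\sum_tw_tF(t)\Big)^2\le\mathcal E(w)\sum_{s=1}^T\frac{\big(s|F(s)-F(s-1)|+6|F(s-1)|\big)^2}{D(s)}. \tag{4}
$$

*If also $F$ is concave and nondecreasing, and $F(t)\le\min\{1,t/\tau\}$ for an integer $1\le\tau\le T/2$, then*

$$
\Big(\sum_tw_tF(t)\Big)^2\le245\,S(\tau,T)\,\mathcal E(w). \tag{5}
$$

*Proof.* For $s\ge1$, let $\pi_i(s)=D_i(s)/D(s)$ and $F_i(s)=\pi_i(s)F(s)$. Let $F_i(0)=0$. Then $\sum_iF_i=F$, and summation by parts using (3) gives

$$
\sum_tw_tF(t)=\sum_i\sum_{s=1}^Tb_{i,s}\big(F_i(s)-a_iF_i(s-1)\big). \tag{6}
$$

For $s\ge2$, the monotonicity properties of $D_i$ and $D$ imply

$$
(1-1/s)^2\le\frac{\pi_i(s-1)}{\pi_i(s)}\le(1-1/s)^{-2}.
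$$

This ratio is thus within $6/s$ of one, and

$$
|\pi_i(s)-a_i\pi_i(s-1)|\le6\pi_i(s)(\alpha h_i+1/s).
$$

It follows that

$$
|F_i(s)-a_iF_i(s-1)|\le\pi_i(s)(\alpha h_i+1/s)\big(s|F(s)-F(s-1)|+6|F(s-1)|\big).
$$

The last bound also holds for $s=1$, because $F(0)=0$. Apply Cauchy–Schwarz to (6) with weights $\kappa_i$. Inequality (4) then follows from

$$
\sum_i\frac{\pi_i(s)^2(\alpha h_i+1/s)^2}{\kappa_i}=\sum_i\frac{\pi_i(s)^2}{D_i(s)}=\frac1{D(s)} .
$$

For (5), concavity gives $s(F(s)-F(s-1))\le F(s)$. So the numerator in (4) is at most $49F(s)^2$. Moreover,

$$
\sum_{s<\tau}\frac{(s/\tau)^2}{D(s)}\le\frac\tau{D(\tau)}\le\frac{4\tau}{D(2\tau)}\le4S(\tau,T).
$$

Hence $\sum_sF(s)^2/D(s)\le5S(\tau,T)$. ∎

*Proof of Theorem 2.* Put $y=\sqrt{245\,S(\tau,T)\,\mathcal E(w)}$. If $\alpha h_i\le1/\tau$, then (5) applies to $F(t)=1-a_i^t$ and gives $|1-b_{i,0}|\le y$. By Lemma 1,

$$
R(w)\ge R_0^{(\tau)}\big((1-y)^+\big)^2+\frac{g\,y^2}{490\,S(\tau,T)} .
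$$

Minimizing over $y\ge0$ proves the bound. Also $R_0^{(1)}=R_0$, since $\alpha h_i<1$ for all $i$. ∎

*Proof of Corollary 1.* By (2), $D(1)\asymp1$ and $g\asymp\bar f\asymp V\ge\sigma^2$. Theorems 1 and 2 with $\tau=1$, together with the rule $w_0=1$, give the order of $R_T^\star$.

For uniform weights, Jensen's inequality gives $b_{i,0}^2\le1/(\alpha h_iT)$, so the bias is $O(1/T)$. Lemma 2 gives $\mathcal E\le4D(T)/T$. For the reverse bound, apply (5) with $\tau=\lfloor T/2\rfloor$ and $F(t)=\min\{1,t/\tau\}$. Here $\sum_tw_tF(t)\ge1/2$ and $S(\tau,T)\le9T/D(T)$. Hence $\mathcal E\gtrsim D(T)/T$. ∎

## D Proofs for Section 4.2

We assume the hypotheses of Theorem 3 throughout. By (12) below, $h_i/\lambda_i\to\chi$ and $h_i'/\lambda_i\to\chi'$ as $i\to\infty$, uniformly over $d\ge i$. The limits are

$$
\chi=1+\frac{(\beta^{\rm tr})^2}{n_1}\sum_{j\ge1}\lambda_j^2,\qquad\chi'=1+\frac{(\beta^{\rm te})^2}m\sum_{j\ge1}\lambda_j^2 .
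$$

### D.1 The Noise Level Is Asymptotically Constant

**Lemma 4.** *There is $N=N(T)\asymp V$ with the following property. For each $\epsilon>0$ there is $k_0$ such that, for large $T$, $|N_{i,s}-N|\le\epsilon N$ whenever $k_0<i\le d$ and $k_0<s\le T$.*

*Proof.* **Dependence on $i$.** For the task at step $s$, put $u=\omega_{s-1}-\theta$, $Q=J^\top J$ and $Y=Q(Xu-z)$. The stochastic gradient is $X^\top Y$. Write the $i$-th column of $X$ as $\sqrt{\lambda_i}\,\zeta$, with $\zeta$ standard Gaussian. Then

$$
h_iN_{i,s}=\lambda_i\mathbb E(\zeta^\top Y)^2-h_i^2\,\mathbb E\rho_{s-1,i}^2 .
$$

Let a tilde denote replacement of $\zeta$ by an independent copy. Since $\tilde Y$ is independent of $\zeta$ and has the law of $Y$,

$$
\mathbb E(\zeta^\top\tilde Y)^2=\mathbb E\|Y\|^2=:L_s .
$$

This number does not depend on $i$. We also have

$$
Y-\tilde Y=(Q-\tilde Q)(Xu-z)+\sqrt{\lambda_i}\,u_i\,\tilde Q(\zeta-\tilde\zeta).
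$$

The matrix $X^{\rm out}X^{{\rm in}\top}$ has fixed size, and its entries are Gaussian polynomials of degree two with second moment $\operatorname{tr}\Sigma^2$. By hypercontractivity (Appendix F), each fixed $L^k$ norm of $J$ is $O(1)$. The same norm of $J-\tilde J$, and hence of $Q-\tilde Q$, is $O(\lambda_i)$.

Lemma 1 gives $\mathbb E\|u\|_\Sigma^2\lesssim V$ and $\mathbb Eu_i^2\lesssim V+\nu_i$. Hölder's inequality, applied conditionally on $u$, now gives $L_s\lesssim V$ and

$$
\mathbb E\big(\zeta^\top(Y-\tilde Y)\big)^2\lesssim\lambda_i^2V+\lambda_i(V+\nu_i)\lesssim\lambda_i(1+\nu_i)V .
$$

Therefore $N_{i,s}=L_s/\chi+o(V)$ as $i\to\infty$, uniformly in $s$ and $d\geq i$.

**Dependence on $s$.** For an integer $k\ge0$, start a second SGD chain from an independent copy of $\rho_k$, and give both chains the same tasks. Their difference satisfies $\delta_t=(I-\alpha B_t^\top B_t)\delta_{t-1}$. By Lemma 1, $\mathbb E\delta_{t,i}^2\le CV$. Thus

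$$
\varepsilon_t=\sup_{d,k}\ \mathbb E\|\delta_t\|_\Sigma^2/V
$$

is a bounded sequence. Assumption 2 gives

$$
\mathbb E\delta_{t,i}^2\le a_i^2\,\mathbb E\delta_{t-1,i}^2+\alpha^2ch_i\,\mathbb E\|\delta_{t-1}\|_\Sigma^2 .
$$

Unroll this from time $t_0$, multiply by $\lambda_i$ and sum. Since $h_i\ge\lambda_i/(n_1+1)$,

$$
\varepsilon_t\le C\sum_{i\ge1}\lambda_i\Big(1-\frac{\alpha\lambda_i}{n_1+1}\Big)^{2(t-t_0)}+\Big(\alpha c\sum_{i\ge1}\lambda_i\Big)\sup_{j\ge t_0}\varepsilon_j .
$$

Let $t\to\infty$ and then $t_0\to\infty$. Because $\alpha c\sum_i\lambda_i<1$, we obtain $\varepsilon_t\to0$.

Now take $k=T-s$. At step $s$, the second chain has a vector $Y$ with second moment $L_T$. The two vectors $Y$ differ by $QX\delta_{s-1}$, so

$$
|\sqrt{L_s}-\sqrt{L_T}|\le C\sqrt{\varepsilon_{s-1}V}.
$$

With $N=L_T/\chi$, we conclude that $N_{i,s}-N=o(V)$ uniformly as $i,s\to\infty$. Since $N_{i,s}\asymp V$, also $N\asymp V$. ∎

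Write $\|w\|^2=\sum_{t\ge1}w_t^2$, omitting $w_0$. For one coordinate $i$, Young's convolution inequality gives $\kappa_i\sum_{s\ge1}b_{i,s}^2\le(h_i'/h_i)\|w\|^2$. For one time $s\ge1$, Cauchy–Schwarz gives $\sum_i\kappa_ib_{i,s}^2\le\alpha\operatorname{tr}(H')\|w\|^2$. These bounds control the terms excluded by Lemma 4. Hence

$$
|2\mathrm{Var}(w)-N\mathcal E(w)|\le\epsilon N\mathcal E(w)+C_\epsilon N\|w\|^2 . \tag{7}
$$

### D.2 Sharp Bounds on the Variance

For a fixed $k_0$, let $\mathcal E_{k_0}$ be $\mathcal E$ with the first $k_0$ coordinates omitted. Put

$$
E_T=\frac{\pi^2(p+1)\,\alpha\chi'}{4\log^{p+1}T}.
$$

**Lemma 5.** *As $T\to\infty$:*

1. $\mathcal E(w^{\rm unif})\sim\alpha\chi'\log2/\log^pT$.
2. $\mathcal E_{k_0}(w)\ge(1-o(1))E_T\big(\sum_{t=1}^Tw_t\big)^2$, *uniformly over all real $w_1,\dots,w_T$.*
3. $\mathcal E(w^{\log})\sim E_T$.

*Proof.* **Sine representation.** Let $\hat w(\varphi)=\sum_{t\ge1}w_t\sin t\varphi$. Summing a geometric series and using the Fourier coefficients of the Poisson kernel gives

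$$
\sum_{s\ge1}b_{i,s}^2=\sum_{t,t'\ge1}w_tw_{t'}\frac{a_i^{|t-t'|}-a_i^{t+t'}}{1-a_i^2}=\frac2\pi\int_0^\pi\frac{\hat w(\varphi)^2\,d\varphi}{1-2a_i\cos\varphi+a_i^2}.
$$

Therefore

$$
\mathcal E(w)=\frac2\pi\int_0^\pi\Psi\,\hat w^2\,d\varphi,\qquad\Psi(\varphi)=\sum_{i\le d}\frac{\kappa_i}{\alpha^2h_i^2+4a_i\sin^2(\varphi/2)}. \tag{8}
$$

The function $\Psi$ is decreasing. To find its behavior near zero, put $\Lambda=\log(1/\varphi)$ and $k=\alpha\chi/(\varphi\Lambda^p)$. If $\varphi\to0$ and $i/k\to y>0$, the $i$-th summand tends to $(\chi'/\chi)/(1+y^2)$. All summands are at most $C\min\{1,(k/i)^2\}$. Dominated convergence gives

$$
\Psi(\varphi)\sim\frac{\pi\alpha\chi'}{2\varphi\Lambda^p}\qquad(\varphi\to0), \tag{9}
$$

uniformly as long as $d\varphi$ is bounded below. The corresponding upper bound holds uniformly over all $d$. Omitting $k_0$ coordinates does not affect (9). On any fixed interval $[\varphi_0,\pi]$ we have $\Psi\asymp1$, with or without this omission.

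**Part 1.** For uniform weights, $\hat w(y/T)\to(1-\cos y)/y$, and $|\hat w(y/T)|\le C\min\{y,1/y\}$ for $0<y\le\pi T$. The range $\varphi>T^{-1/2}$ contributes $O(1/T)$ to (8). On the remaining range $\Lambda\ge\frac12\log T$, so dominated convergence gives

$$
\mathcal E(w^{\rm unif})\sim\frac{\alpha\chi'}{\log^pT}\int_0^\infty\frac{(1-\cos y)^2}{y^3}\,dy=\frac{\alpha\chi'\log2}{\log^pT}.
$$

**Part 2.** Let $F(t)=\min\{1,(2-t/T)^+\}$ for $t\ge1$. This is the average of the indicators of $[1,j]$ over $T\le j<2T$. Hence

$$
\hat F(\varphi)=\frac12\cot\frac\varphi2-\frac{\sin2T\varphi-\sin T\varphi}{4T\sin^2(\varphi/2)} .
$$

Thus $|\hat F|\le\varphi^{-1}(1+C/(T\varphi))$. Directly from the definition, also $|\hat F|\le CT^2\varphi$. Let $\Psi_{k_0}$ omit the first $k_0$ coordinates. Parseval's identity and Cauchy–Schwarz give

$$
\Big(\sum_{t=1}^Tw_t\Big)^2=\Big(\frac2\pi\int_0^\pi\hat w\hat F\Big)^2\le\mathcal E_{k_0}(w)\cdot\frac2\pi\int_0^\pi\frac{\hat F^2}{\Psi_{k_0}} .
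$$

On $(0,1/T]$, monotonicity gives $\Psi_{k_0}\gtrsim T/\log^pT$. This range therefore contributes $O(\log^pT)$. On $[1/T,\pi]$, the terms containing $1/(T\varphi)$ also contribute $O(\log^pT)$. By (9), the last factor is at most

$$
(1+o(1))\frac4{\pi^2\alpha\chi'}\int_0^{\log T}\Lambda^p\,d\Lambda=\frac{1+o(1)}{E_T}.
$$

**Part 3.** By Part 2, only the upper bound is needed. Write

$$
Z\hat w^{\log}(\varphi)=\int_1^TG(u)\,d(\log^pu),\qquad G(u)=\sum_{u\le t\le T}\frac{\sin t\varphi}t .
$$

Abel summation gives $|G(u)|\le C/(u\varphi)$, and the same bound holds for the infinite tail. Since $\sum_{t\ge1}\sin(t\varphi)/t=(\pi-\varphi)/2$, we also have

$$
|G(u)|\le\frac\pi2+u\varphi+\frac C{T\varphi}.
$$

Use the second bound for $u\le1/\varphi$ and the first for larger $u$. For $1/T\le\varphi\le1/2$, this gives

$$
|Z\hat w^{\log}(\varphi)|\le\Big(\frac\pi2+\frac C{T\varphi}\Big)\Lambda^p+C\Lambda^{p-1}.
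$$

The left side is $O(1)$ for $\varphi\ge1/2$, and is at most $T\varphi\log^pT$ for $\varphi\le1/T$. Substituting into (8) and using (9),

$$
Z^2\mathcal E(w^{\log})\le(1+o(1))\frac{\pi^2\alpha\chi'}4\int_0^{\log T}\Lambda^p\,d\Lambda+O(\log^pT).
$$

The claim follows because $Z\sim\log^{p+1}T/(p+1)$. ∎

### D.3 Proof of Theorem 3

**Uniform weights.** The bias and $\|w\|^2$ are both $O(1/T)$. By (7) and Lemma 5,

$$
R_T^{\rm unif}\sim\frac{N\alpha\chi'\log2}{2\log^pT}.
$$

Hence $U_T\sim NE_T/2\asymp V\log^{-p-1}T$.

**Upper bound.** We have $\|w^{\log}\|^2=O(Z^{-2})=o(E_T)$. So (7) and Lemma 5 give $\mathrm{Var}(w^{\log})\sim U_T$.

For the bias, $w_t^{\log}\le C/Z$ implies $b_{i,0}\le\min\{1,C/(Z\lambda_i)\}$. Thus $Zh_i'b_{i,0}^2$ is uniformly bounded, and it tends to zero for each fixed $i$. Since $\sum_ie_i^2<\infty$, the bias is $o(1/Z)=o(U_T)$. This proves $R(w^{\log})\sim U_T$.

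Now give weight $1-y$ to $\omega_0$ and weight $y$ to the logarithmic average, where $y=R_0/(R_0+U_T)$. The variance is $y^2\mathrm{Var}(w^{\log})$. The square root of the bias is at most $(1-y)\sqrt{R_0}+y\,o(\sqrt{U_T})$. Therefore

$$
R_T^\star\le(1+o(1))\big[(1-y)^2R_0+y^2U_T\big]=(1+o(1))\Big(\frac1{R_0}+\frac1{U_T}\Big)^{-1}.
$$

**Lower bound.** It suffices to consider sequences of rules with $R(w)\le2U_T$. For these, Lemma 1 gives $\mathcal E(w)=O(E_T)\to0$. By (3), $\|w\|^2\le4\mathcal E(w)/\kappa_1\to0$.

Fix $\epsilon\in(0,1)$, take $k_0$ from Lemma 4, and set $y=\sum_{t>k_0}w_t$. Keep only the terms with $i,s>k_0$ in the variance. Applying Part 2 of Lemma 5 to the shifted weights $(w_{t+k_0})_{t\ge1}$ gives

$$
\mathrm{Var}(w)\ge(1-\epsilon-o(1))\,y^2U_T. \tag{10}
$$

Since $\|w\|\to0$, for each fixed $i$ we have

$$
b_{i,0}=1-y-\sum_{t=1}^{k_0}w_t+\sum_{t\ge1}w_ta_i^t=1-y+o(1). \tag{11}
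$$

Every subsequence has a further subsequence of one of two kinds.

- If $y\to1$, then (10) gives $R(w)\ge(1-\epsilon-o(1))U_T$.
- If $|1-y|$ stays bounded away from zero, then (11) and Fatou's lemma give $\mathrm{Bias}(w)\ge(1-o(1))(1-y)^2R_0$. We add (10) and minimize over $y$.

In both cases $R(w)\ge(1-\epsilon-o(1))(R_0^{-1}+U_T^{-1})^{-1}$. Let $\epsilon\to0$. ∎

*Proof of Corollary 2.* We have $R_0\asymp1$ and $\log d\asymp\log T$. If $r\le p-1$, then $V=O(\log\log T)$, so $U_T\to0$. If $r>p-1$, then $V\asymp\log^{r-p+1}T$, so $U_T\asymp\log^{r-2p}T$. Apply Theorem 3. ∎

## E Proofs for Section 4.3

*Proof of Theorem 4.* In the polynomial family, the total noise has order one and $D(t)\asymp t^{1/q}$.

**Part 1.** Work first in the polynomial family, and fix $j$ with $e_j\ne0$. The hypothesis and Lemma 1 give

$$
b_{j,0}^2+\mathcal E(w)\lesssim KT^{-\gamma}.
$$

For an integer $1\le\tau\le T$, let $\psi(t)=(1-t/\tau)^+$. Apply (4) to $F(t)=\psi(t)-a_j^t$, which vanishes at $0$. We have

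$$
s|F(s)-F(s-1)|+6|F(s-1)|\le7\cdot\mathbf 1_{s\le\tau}+(s+6)a_j^{s-1}.
$$

Since $a_j$ is bounded away from $1$, the sum in (4) is $O(\tau^\gamma)$. Also $\sum_tw_t\psi(t)=b_{j,0}+\sum_tw_tF(t)$. So there is a constant $C_0\ge1$ with

$$
\Big(\sum_tw_t\psi(t)\Big)^2\le C_0K(\tau/T)^\gamma .
$$

Choose $\tau=\lfloor T(4C_0K)^{-1/\gamma}\rfloor$, which lies in $[1,T/2]$ for large $T$. Then

$$
\sum_tw_t\min\{1,t/\tau\}=1-\sum_tw_t\psi(t)\ge\frac12 .
$$

This statement involves only the weights, so we may insert it into (5) for the log-decay family. There,

$$
S(\tau,T)\lesssim\log^pT\,\big(1+\log(T/\tau)\big)\lesssim\log^pT\,\log K .
$$

Hence $R_{\log}(w)\ge g\mathcal E(w)/2\gtrsim V/(\log^pT\log K)$.

**Part 2.** Let $\tau=\lceil TK^{-1/\gamma}\rceil\ge\sqrt T$. Take $w_t=1/(Z't)$ for $\tau\le t\le T$ and zero otherwise, where $Z'=\sum_{t=\tau}^T1/t\asymp\log K$. In both families the bias is at most $\sum_ih_i'e_i^2a_i^{2\tau}=O(1/\tau)$, which is below the claimed bounds. Lemma 2 gives

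$$
\mathcal E_{\rm poly}(w)\lesssim\sum_{t\ge\tau}t^{1/q-2}\lesssim KT^{-\gamma},\qquad\mathcal E_{\log}(w)\lesssim\frac1{Z'^2}\sum_{t=\tau}^T\frac1{t\log^pt}\lesssim\frac1{\log^pT\,\log K}.
$$

Lemma 1 completes the proof. ∎

## F Discussions on Assumptions

We verify Assumptions 1 and 2, and the estimates (2), for Gaussian families. We use two published facts about a polynomial $P$ of degree at most $k$ in jointly Gaussian variables.

- **Hypercontractivity** [18, Theorem 5.10]. For $s\ge2$, $\|P\|_{L^s}\le(s-1)^{k/2}\|P\|_{L^2}$. Minkowski's inequality extends this to vector-valued $P$ with the Euclidean norm.
- **Anti-concentration** [19, Theorem 8]. If $P$ is not almost surely zero, then $\mathbb P(|P|\le\epsilon\,\mathbb E|P|)\le Ck\epsilon^{1/k}$, with an absolute constant $C$.

**Covariances.** Write $\beta=\beta^{\rm tr}$. The Gaussian identity $\mathbb E[xx^\top\Sigma xx^\top]=2\Sigma^3+\operatorname{tr}(\Sigma^2)\Sigma$ shows that $H$ is diagonal, with

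$$
h_i=\lambda_i\Big[(1-\beta\lambda_i)^2+\frac{\beta^2}{n_1}\big(\lambda_i^2+\operatorname{tr}\Sigma^2\big)\Big]. \tag{12}
$$

Since $(1-y)^2+y^2/n_1\ge1/(n_1+1)$ for all real $y$, we get $\lambda_i/(n_1+1)\le h_i\le C\lambda_i$. The same argument applies to $H'$.

**Upper moment bounds.** For a fixed vector $u$, the vector $Bu$ is a Gaussian polynomial of degree at most three. Cauchy–Schwarz and hypercontractivity give

$$
\mathbb E\langle Bu,Bv\rangle^2\le3^6\|u\|_H^2\|v\|_H^2 .
$$

Decomposing $A$ into rank-one terms proves the fourth moment bound with $c=3^6\sup_{i,d}h_i/\lambda_i<\infty$.

Conditionally on $\theta$, the vector $\xi$ also has degree at most three. Hence $\mathbb E(B^\top\xi)_i^2\le3^6h_i\,\mathbb E\|\xi\|^2$, where

$$
\mathbb E\|\xi\|^2=\operatorname{tr}(H\Sigma_\theta)+\sigma^2\big(1+\beta^2\operatorname{tr}(\Sigma^2)/n_1\big)\asymp V .
$$

We may therefore take $f\asymp V$. Since $V\ge\sigma^2>0$, also $\bar f\asymp V$.

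**Lower noise bound.** Let $M=I-\frac\beta{n_1}X^{{\rm in}\top}X^{\rm in}$, with $i$-th column $M_i$. Let $\Delta=M(\theta-\theta^*)-\frac\beta{n_1}X^{{\rm in}\top}z^{\rm in}$. In terms of the outer samples,

$$
(B^\top\xi)_i=\frac1{n_2}\sum_{j=1}^{n_2}(x_j^\top M_i)(x_j^\top\Delta+z_j).
$$

The product of two centered jointly Gaussian variables has variance at least the product of their variances. Conditioning on $\theta$ and the inner samples therefore gives

$$
\mathbb E(B^\top\xi)_i^2\ge\frac1{n_2}\mathbb E\Big[\|M_i\|_\Sigma^2\big(\|\Delta\|_\Sigma^2+\sigma^2\big)\Big].
$$

Given $\theta$, the two factors are nonnegative Gaussian polynomials of degree at most four. Their conditional means are $h_i$ and $\mathbb E[\|\xi\|^2\mid\theta]$. By anti-concentration, there is an absolute constant $\epsilon_0>0$ such that both exceed $\epsilon_0$ times their means with conditional probability at least $1/2$. We may thus take

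$$
g=\frac{\epsilon_0^2}{2n_2}\,\mathbb E\|\xi\|^2\asymp V .
$$

This proves (2). ∎
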